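# On error estimates for optimal control of the obstacle problem without a growth assumption, for almost every load

Claude

*Autonomous unpublished manuscript*

**Keywords:** Obstacle problem; Optimal control; Penalization; Finite element method; A priori error analysis; Quadratic growth; Prevalence

**Abstract.** We study tracking-type optimal control of the obstacle problem on a convex polytope in dimension $d\le3$, with a $W^{2,\infty}$ obstacle that is negative on the boundary. The problem is penalized with parameter $\varepsilon$ and discretized on quasi-uniform meshes, using linear elements, piecewise constant controls and exact integration. The known bound $O(\varepsilon^{1/2}+h|\log h|)$ for the control error presupposes quadratic growth. We remove this hypothesis for almost every bounded load, in the sense of prevalence. For such a load, every local solution is approximated with error $O(\varepsilon^{1/2}+h)$ if $d=1$. The same order holds up to logarithms if $d=2$, and half of it holds up to logarithms if $d=3$. No coupling of $\varepsilon$ and $h$ is needed if the penalty is cut off at a large fixed level. Without cut-off, we require $h^2|\log h|^2/\varepsilon$ to be sufficiently small. Nothing is assumed about the contact set.

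## 1. Introduction

This paper deals with the numerical approximation of optimal control problems for the elliptic obstacle problem, the basic model of unilateral contact. Its solution operator is in general only directionally differentiable [1], so the reduced objective is neither smooth nor convex. A small error in the objective therefore does not by itself give a rate for the error in the control.

In the literature this difficulty is overcome by assuming quadratic growth of the reduced objective $g$ near a local solution $u^*$:
$$g(u)\ge g(u^*)+\delta\|u-u^*\|_{L^2(\Omega)}^2 .\tag{1.1}$$
Rates have been derived on this basis for conforming elements [2], smoothing methods [3] and a discontinuous Galerkin method [4]. For the penalized finite element scheme, Weiß and Weymuth [5, Theorem 4.9] obtain
$$\|u^*_{\varepsilon,h}-u^*\|_{L^2(\Omega)}\le C(\varepsilon^{1/2}+h|\log h|)\tag{1.2}$$
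from (1.1) and the state estimates of [6,7].

Sufficient conditions for (1.1) or for global optimality are given in [8–10]. They restrict the unknown adjoint state and multipliers, or require special data such as a subharmonic obstacle. For general data even uniqueness of the global solution can fail [11].

Our aim is to dispense with (1.1). We fix the domain, the obstacle, the desired state and the Tikhonov parameter as in Section 2.1. For small $t>0$ we put $\ell(t):=|\log t|(\log|\log t|)^2$ and
$$\omega(t):=\begin{cases}t^{1/2},&d=1,\\ t^{1/2}\ell(t),&d=2,\\ t^{1/4}\ell(t),&d=3,\end{cases}\qquad \mu_h:=\begin{cases}h^2,&d=1,\\ h^2|\log h|^2,&d=2,3.\end{cases}\tag{1.3}$$
Theorem 4.3 shows that, for almost every load $f\in L^\infty(\Omega)$, *every* local solution is approximated by discrete local solutions with
$$\|u^*_{\varepsilon,h}-u^*\|_{L^2(\Omega)}\le C\,\omega(\varepsilon+\mu_h).$$
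Here the load is integrated exactly, and either the penalty is cut off at a large fixed level, as in [6], or $\mu_h/\varepsilon$ is sufficiently small. "Almost every" refers to prevalence [12]. More concretely, the estimate holds with probability one after an explicit, arbitrarily small random perturbation of any given load.

For $d\le2$ the algebraic order of (1.2) is thus retained, with additional logarithms if $d=2$. For $d=3$ we obtain only half of that order. To our knowledge, these are the first rates for this problem that need neither a growth or second-order hypothesis nor a condition on the contact set, the multipliers or the sign of $\Delta\psi$.

In finite dimensions, nondegeneracy under almost all linear perturbations is known [13], and a quantitative Alexandrov theorem is given in [14]. We need a bound that does not depend on the dimension. It is derived by the contact set method of Alexandrov, Bakelman and Pucci, familiar from Jensen's lemma [15, Lemma A.3]. The additional step is a Hölder inequality between three Jacobians, which exploits that the tracking term is locally a difference of convex functionals.

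The paper is organized as follows. Section 2 states the problem and collects properties of the solution operator. Section 3 proves a growth property for almost every load. Section 4 introduces the discretization and derives the error estimates. Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation and problem statement

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $B_\rho(u)$ for its closed balls. The norms of $L^1(\Omega)$ and $L^\infty(\Omega)$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Further,
$$\|v\|_{-1}:=\sup\{(v,\phi):\phi\in H^1_0(\Omega),\ \|\nabla\phi\|\le1\},\qquad t^\pm:=\max(\pm t,0).$$
With $K:=\{y\in H_0^1(\Omega):y\ge\psi\}$, the control problem reads
$$\begin{aligned}&\min_{(y,u)\in K\times L^2(\Omega)}J(y,u):=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\\ &\ \text{s.t.}\quad(\nabla y,\nabla(\phi-y))\ge(u+f,\phi-y)\quad\forall\phi\in K.\end{aligned}\tag{2.1}$$
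The following assumptions hold throughout.

(i) $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, is a bounded open convex polytope.

(ii) $y_d\in L^2(\Omega)$ and $\alpha>0$.

(iii) $\psi\in W^{2,\infty}(\Omega)$ and $\psi<0$ on $\partial\Omega$.

(iv) $f\in L^\infty(\Omega)$.

Let $Z:=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions. Elliptic regularity on convex domains, Sobolev embedding and duality give
$$\|Zv\|_{H^2(\Omega)}+\|Zv\|_{C^{0,1/2}(\bar\Omega)}\le C\|v\|,\qquad\|Zv\|\le C\|v\|_1 .\tag{2.2}$$

### 2.2. Known results on the obstacle problem

We denote by $S(v)$ the solution of the variational inequality with total right-hand side $v\in L^2(\Omega)$. The reduced objective is $g(u):=J(S(u+f),u)$. The following facts can be found in [16, Chapters II and IV] and [17, Chapters 4 and 5].

**Lemma 2.1.** *We have $\|\nabla(S(v)-S(v'))\|\le\|v-v'\|_{-1}$. The state $y=S(v)$ and the multiplier $\lambda:=-\Delta y-v$ satisfy*
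$$0\le\lambda\le|v+\Delta\psi|,\qquad\lambda(y-\psi)=0\quad\text{a.e. in }\Omega.$$
*Moreover, $y\le w$ for every $w\in H^1(\Omega)$ with $w\ge\psi$ and $-\Delta w\ge v$ in $\Omega$ and $w\ge0$ on $\partial\Omega$.*

We recall three standard consequences.

**Lemma 2.2.** *The map $v\mapsto S(v)$ is pointwise convex, and*
$$\|S(v)-S(v')\|_\infty\le2\|Z(v-v')\|_\infty,\qquad\|S(v)-S(v')\|\le C\|v-v'\|_1 .$$

*Proof.* The function $tS(v)+(1-t)S(v')$ is a comparison function for the right-hand side $tv+(1-t)v'$ in Lemma 2.1. This gives convexity. The functions
$$S(v')+Z(v-v')+\|Z(v-v')\|_\infty\qquad\text{and}\qquad S(v')+Z|v-v'|$$
are comparison functions for $v$. Exchanging $v$ and $v'$ and using (2.2) gives the two estimates. □

**Lemma 2.3.** *Every local minimizer $u^*$ of $g$ belongs to $H_0^1(\Omega)\cap L^\infty(\Omega)$.*

*Proof.* Divide $g(u^*\pm tz)-g(u^*)\ge0$ by $t$ and let $t\downarrow0$. Lemmas 2.1 and 2.2 yield $\alpha|(u^*,z)|\le C\min\{\|z\|_{-1},\|z\|_1\}$ for all $z\in L^2(\Omega)$. The claim follows by duality. □

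## 3. Growth for almost every load

In the variable $v=u+f$, the load enters (2.1) only through the term $\frac\alpha2\|v-f\|^2$. We first examine problems of this form in $\mathbb R^N$.

### 3.1. A dimension-free estimate

**Lemma 3.1.** *Let $|\cdot|$ be the Euclidean norm and $|\cdot|_*$ any norm on $\mathbb R^N$. Let $\pi$ be the probability density proportional to $e^{-|x|_*}$. Let $G=G_1-G_2$, where $G_1,G_2:\mathbb R^N\to\mathbb R$ are convex and all their subgradients $p$ satisfy $|p|_*\le L$. For $0<\delta\le\frac14$, let $E$ be the set of all $x$ for which there is $v$ with*
$$G(w)+\tfrac12|w-x|^2\ge G(v)+\tfrac12|v-x|^2+\tfrac\delta2|w-v|^2\quad\forall w\in\mathbb R^N.\tag{3.1}$$
*Then $E$ is closed and $\int_E\pi\,\mathrm dx\ge1-16\delta L$.*

*Proof.* In (3.1), $|v-x|$ is bounded in terms of the Lipschitz constant of $G$. Hence $E$ is closed.

Assume first that $G_1$ and $G_2$ are smooth. Put $\theta:=1-\delta$ and $\tau:=\log_2(1/\theta)$, so that $\tau\le2\delta\le\frac12$. Consider the closed set
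$$\mathcal C:=\{v:\ G(w)\ge G(v)+\nabla G(v)\cdot(w-v)-\tfrac\theta2|w-v|^2\ \ \forall w\}$$
and the maps
$$T_0(v):=v+\theta^{-1}\nabla G(v),\qquad T_1(v):=v+\nabla G(v),\qquad T_2(v):=v+2\nabla G_1(v).$$
They have the following properties.

- $T_0(\mathcal C)=\mathbb R^N$. Indeed, for any $x$, a global minimizer $v$ of $G+\frac\theta2|\cdot-x|^2$ lies in $\mathcal C$ and satisfies $T_0(v)=x$.
- For $v\in\mathcal C$ and $x=T_1(v)$, expanding the square gives (3.1). Thus $T_1(\mathcal C)\subset E$. Since (3.1) determines $v$ uniquely, $T_1$ is injective on $\mathcal C$.
- $T_2$ is strongly monotone, hence injective.

On $\mathcal C$ we have $D^2G\ge-\theta I$, so the functions $m_i:=(\pi\circ T_i)\det DT_i$ are nonnegative there. The area formula gives
$$\int_{\mathcal C}m_0\ge1,\qquad\int_{\mathcal C}m_1\le\int_E\pi,\qquad\int_{\mathcal C}m_2\le1.\tag{3.2}$$

Fix $v\in\mathcal C$. Let $s_k$ and $t_k$ be the increasingly ordered eigenvalues of $D^2G(v)$ and $D^2G_1(v)$. By convexity of $G_1$ and $G_2$, we have $t_k\ge0$ and $-\theta\le s_k\le t_k$. We claim that
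$$1+s_k/\theta\le(1+s_k)^{1-\tau}(1+2t_k)^\tau .\tag{3.3}$$
If $s_k\le0$, the left-hand side is at most $1+s_k\le(1+s_k)^{1-\tau}$. If $s_k>0$, it equals $1+s_k^{1-\tau}(2s_k)^\tau$. By Hölder's inequality this is at most $(1+s_k)^{1-\tau}(1+2s_k)^\tau$. So (3.3) holds.

Next, $|T_0(v)-T_1(v)|_*\le4\delta L$ and $|T_1(v)-T_2(v)|_*=|\nabla G_1(v)+\nabla G_2(v)|_*\le2L$. Therefore
$$\pi(T_0(v))\le e^{4\delta L+2\tau L}\,\pi(T_1(v))^{1-\tau}\pi(T_2(v))^\tau.$$
Together with (3.3), this shows $m_0\le e^{8\delta L}m_1^{1-\tau}m_2^\tau$ on $\mathcal C$. By (3.2) and Hölder's inequality,
$$1\le e^{8\delta L}\Big(\int_E\pi\Big)^{1-\tau}\le e^{8\delta L}\Big(\int_E\pi\Big)^{1/2}.$$
Hence $\int_E\pi\ge e^{-16\delta L}\ge1-16\delta L$.

In the general case we mollify $G_1$ and $G_2$. This preserves the hypotheses, and the mollifications converge uniformly. Let $E_k$ be the associated sets. If $x\in E_k$ for infinitely many $k$, the corresponding points $v_k$ are bounded, and passing to the limit in (3.1) gives $x\in E$. Thus $\int_E\pi\ge\limsup_k\int_{E_k}\pi$. □

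### 3.2. Random loads

Fix an orthonormal basis of $L^2(\mathbb R^d)$ of compactly supported tensor product Daubechies wavelets of class $C^1$ [18,19]:
$$\varphi_\nu(x)=2^{jd/2}\varphi^{(e)}(2^jx-k),\qquad j=|\nu|\ge0,\quad k\in\mathbb Z^d,\quad0\le e<2^d.$$
The scaling function $\varphi^{(0)}$ occurs only on level $j=0$. The other generators are chosen orthogonal to all polynomials of degree at most two.

We keep only the indices for which $\operatorname{supp}\varphi_\nu$ meets $\bar\Omega$. Let $\mathcal H\subset L^2(\mathbb R^d)$ be the closed span of these functions. It contains $L^2(\Omega)$ through extension by zero. Let $W_n$ be the finite-dimensional span of those with $|\nu|<n$, and let $Q_n$ be the orthogonal projection onto $W_n$. The standard estimate $\|\phi-Q_n\phi\|_{\mathcal H}\le C2^{-n}\|\nabla\phi\|$ for $\phi\in H_0^1(\Omega)$ [19, Chapter 3] implies
$$\|z|_\Omega\|_{-1}\le C2^{-n}\|z\|_{\mathcal H}\qquad\text{for }z\in\mathcal H\text{ with }Q_nz=0.\tag{3.4}$$

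Set $a_j:=2^{-m}(m+1)^{-2}$ for $2^m\le j+1<2^{m+1}$, and call these levels the $m$th block. Let $\zeta_\nu$ be independent random variables with density $\frac12e^{-|t|}$. We define
$$\xi:=\sum_\nu\sigma_\nu\zeta_\nu\varphi_\nu|_{\bar\Omega},\qquad\sigma_\nu:=a_{|\nu|}2^{-|\nu|d/2}.\tag{3.5}$$
Series of this type are used as Besov priors in inverse problems [20].

**Lemma 3.2.** *Summed by blocks, the series (3.5) converges almost surely in $C(\bar\Omega)$.*

*Proof.* Put $n:=2^{m+1}$ and write the $m$th block as $2^{-m}(m+1)^{-2}X$. At each point, $X(x)$ is a sum of at most $Cn$ terms $c_\nu\zeta_\nu$ with $|c_\nu|\le c$. Since $\mathbb Ee^{t\zeta_\nu}\le\frac43$ for $|t|\le\frac12$,
$$\mathbb E\exp\big(|X(x)|/(2c)\big)\le2(4/3)^{Cn}.$$
Take a $4^{-n}$-net of $\bar\Omega$ with at most $C4^{nd}$ points. By Jensen's inequality, the expected maximum of $|X|$ over the net is at most $Cn$. Likewise $\mathbb E\max|\zeta_\nu|\le Cn$, where the maximum runs over the at most $C2^{nd}$ indices of the block. As $\|\nabla X\|_\infty\le C2^n\max|\zeta_\nu|$, we obtain $\mathbb E\|X\|_\infty\le Cn$. The expected norm of the $m$th block is therefore at most $C(m+1)^{-2}$, which is summable. □

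**Definition 3.3.** A statement holds for *almost every* $f\in L^\infty(\Omega)$ if it holds on a Borel set $\mathcal F\subset L^\infty(\Omega)$ such that
$$\mathbb P(f_0+s\xi\in\mathcal F)=1\qquad\text{for all }f_0\in L^\infty(\Omega)\text{ and all }s>0.$$

Such a set is prevalent in $L^\infty(\Omega)$ in the sense of [12], and in particular dense. Its intersection with $C(\bar\Omega)$ is prevalent in $C(\bar\Omega)$. The property is preserved under countable intersections.

The constant $L$ of Lemma 3.1 will be controlled by $L_n:=\sum_{0\le j<n}a_j^{-1}2^{j(d-2)}$. For $n\ge2$,
$$L_n\le C\ \ (d=1),\qquad L_n\le Cn^2\log^2n\ \ (d=2),\qquad L_n\le C2^nn\log^2n\ \ (d=3).\tag{3.6}$$

**Lemma 3.4.** *If $z=\sum_{|\nu|<n}c_\nu\sigma_\nu^{-1}\varphi_\nu$ with $|c_\nu|\le1$, then $\|Z(z|_\Omega)\|_\infty\le CL_n$.*

*Proof.* Let $\Phi$ be the fundamental solution of $-\Delta$, and put $F^{(e)}:=\Phi*\varphi^{(e)}$. These functions are continuous. For $e\ne0$, the vanishing moments, Taylor's formula and $|D^3\Phi(x)|\le C|x|^{-d-1}$ give
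$$|F^{(e)}(x)|\le C(1+|x|)^{-d-1}.$$
Hence $\sum_k|F^{(e)}(x-k)|$ is bounded uniformly in $x$. The function
$$F(x):=\sum_{|\nu|<n}c_\nu a_j^{-1}2^{j(d-2)}F^{(e)}(2^jx-k)$$
satisfies $-\Delta F=z$. Only a fixed number of its terms have $e=0$, so $\|F\|_\infty\le CL_n$. Finally, $Z(z|_\Omega)-F$ is harmonic in $\Omega$ with boundary values $-F$. The maximum principle gives $\|Z(z|_\Omega)\|_\infty\le2\|F\|_\infty$. □

### 3.3. The growth property

We call $\Gamma:L^2(\Omega)\to\mathbb R$ *admissible* if $\Gamma=\Gamma_1-\Gamma_2$ with convex functionals satisfying
$$|\Gamma_i(v)-\Gamma_i(v')|\le C_\Gamma\min\{\|v-v'\|_{-1},\|Z(v-v')\|_\infty\}\quad\forall v,v'\in L^2(\Omega).\tag{3.7}$$

**Proposition 3.5.** *Let $\Gamma$ be admissible and $\gamma_f(u):=\Gamma(u+f)+\frac\alpha2\|u\|^2$. For almost every $f$, the functional $\gamma_f$ has a unique global minimizer $\bar u$, and there are $C,t_0>0$ such that*
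$$\gamma_f(u)\le\gamma_f(\bar u)+t,\quad0<t\le t_0\qquad\Longrightarrow\qquad\|u-\bar u\|\le C\omega(t).$$

*Proof.* By (3.7), $\gamma_f$ is coercive and $\Gamma$ is weakly sequentially continuous, so minimizers exist. Extend $\gamma_f$ to $\mathcal H$ by $\gamma_f(u):=\Gamma(u|_\Omega+f)+\frac\alpha2\|u\|_{\mathcal H}^2$. This does not change the minimal value.

For $0<\delta\le\frac14$, let $E(n,\delta)$ be the set of $f\in L^\infty(\Omega)$ for which there is $u_n\in W_n$ with
$$\gamma_f(u)\ge\gamma_f(u_n)+\tfrac{\alpha\delta}2\|u-u_n\|^2_{\mathcal H}\quad\forall u\in W_n.\tag{3.8}$$
Comparison with $u=0$ bounds $u_n$ independently of $f$. Hence $E(n,\delta)$ is closed.

*Step 1: Probability of $E(n,\delta)$.* Write $f=f_0+s\xi=x|_\Omega+f_1$, where $x:=s\sum_{|\nu|<n}\sigma_\nu\zeta_\nu\varphi_\nu$. Then $x$ and $f_1$ are independent. In the orthonormal coordinates of $W_n$, the density of $x$ is proportional to $e^{-|x|_*}$ with $|x|_*:=\sum|x_\nu|/(s\sigma_\nu)$.

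Fix $f_1$ and set $G_i(v):=\alpha^{-1}\Gamma_i(v|_\Omega+f_1)$ for $v\in W_n$. Then
$$\alpha^{-1}\gamma_f(v-x)=G_1(v)-G_2(v)+\tfrac12\|v-x\|_{\mathcal H}^2,$$
so (3.8) is equivalent to (3.1). Let $p$ be a subgradient of $G_i$ at $v$, and put $z:=\sum_{|\nu|<n}\operatorname{sign}(p_\nu)\sigma_\nu^{-1}\varphi_\nu$. By (3.7) and Lemma 3.4,
$$s|p|_*=(p,z)_{\mathcal H}\le G_i(v+z)-G_i(v)\le CL_n,$$
with $C$ independent of $f_1$. Lemma 3.1 and Fubini's theorem yield
$$\mathbb P\big(f_0+s\xi\notin E(n,\delta)\big)\le C\delta L_n/s.\tag{3.9}$$

*Step 2: Removing the restriction to $W_n$.* Let $f\in E(n,\delta)$, $u\in\mathcal H$ and $z:=u-Q_nu$. By (3.4), (3.7) and Young's inequality,
$$\gamma_f(u)\ge\gamma_f(Q_nu)+\tfrac\alpha2\|z\|^2_{\mathcal H}-C2^{-n}\|z\|_{\mathcal H}\ge\gamma_f(Q_nu)+\tfrac\alpha4\|z\|^2_{\mathcal H}-C4^{-n}.$$
Inserting (3.8) gives
$$\tfrac{\alpha\delta}2\|u-u_n\|_{\mathcal H}^2\le\gamma_f(u)-\min\gamma_f+C4^{-n}.$$
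Apply this to $u\in L^2(\Omega)$ and to any minimizer $\bar u$. We find
$$\gamma_f(u)\le\gamma_f(\bar u)+t\qquad\Longrightarrow\qquad\|u-\bar u\|^2\le C\delta^{-1}(t+4^{-n}).\tag{3.10}$$

*Step 3: The case $d=1$.* Let $\mathcal F$ consist of those $f$ which, for some integer $k\ge4$, lie in $E(n,1/k)$ for infinitely many $n$. For fixed $k$, this event has probability at least $1-C/(ks)$ by (3.6), (3.9) and Fatou's lemma. So $\mathcal F$ is as in Definition 3.3. For $f\in\mathcal F$, letting $n\to\infty$ along a subsequence in (3.10) gives $\|u-\bar u\|^2\le Ckt$.

*Step 4: The cases $d=2,3$.* If $d=2$, let $n$ run through the large powers of two and put $\delta_n:=(L_n\log^2n)^{-1}$. If $d=3$, let $n$ run through all large integers and put $\delta_n:=(L_n\,n\log^2n)^{-1}$. In both cases $\sum_n\delta_nL_n<\infty$.

Let $\mathcal F$ consist of those $f$ which lie in $E(n,\delta_n)$ for all but finitely many of these $n$. By (3.9) and the Borel–Cantelli lemma, $\mathcal F$ is as in Definition 3.3. For $f\in\mathcal F$ and small $t$, take the least of these $n$ with $4^{-n}\le t$. Then $n\le C|\log t|$, and $2^n\le2t^{-1/2}$ if $d=3$. By (3.6),
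$$\delta_n^{-1}\le C\ell(t)^2\quad(d=2),\qquad\delta_n^{-1}\le Ct^{-1/2}\ell(t)^2\quad(d=3).$$
Now (3.10) gives the asserted estimate.

In every dimension, uniqueness follows by letting $t\downarrow0$. □

To apply this to (2.1), we show that each local solution is the global minimizer of one of countably many such functionals.

**Theorem 3.6.** *For almost every $f\in L^\infty(\Omega)$ the following holds. For every local minimizer $u^*$ of $g$ there are $\rho,C,t_0>0$ such that $u^*$ minimizes $g$ on $B_\rho(u^*)$ and*
$$u\in B_\rho(u^*),\quad g(u)\le g(u^*)+t,\quad0<t\le t_0\qquad\Longrightarrow\qquad\|u-u^*\|\le C\omega(t).\tag{3.11}$$
*Moreover, $g$ has exactly one global minimizer, and for it (3.11) holds with every $\rho>0$.*

*Proof. Step 1: A countable family.* Let $\chi_M(t):=t^2/2$ for $|t|\le M$ and $\chi_M(t):=M|t|-M^2/2$ otherwise. Take $M\in\mathbb N$, $k\in\mathbb N_0$, a rational $r>0$, and $w$ from a fixed countable dense subset of $L^2(\Omega)$. Define
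$$\Gamma(v):=\int_\Omega\Big(\chi_M(S(v))-y_dS(v)+\tfrac12y_d^2\Big)\mathrm dx+k\big(\|Z(v-w)\|-r\big)^+.\tag{3.12}$$
Put $\Gamma_2(v):=(M+y_d^+,S(v))$ and $\Gamma_1:=\Gamma+\Gamma_2$. Both are convex, because $S$ is pointwise convex and $t\mapsto\chi_M(t)+(M+y_d^-(x))t$ is convex and nondecreasing. Moreover,
$$|\Gamma_i(v)-\Gamma_i(v')|\le C\|S(v)-S(v')\|+k\|Z(v-v')\|,$$
so (3.7) follows from Lemmas 2.1 and 2.2. For almost every $f$, Proposition 3.5 therefore holds for all functionals (3.12) simultaneously. Fix such an $f$.

Let $g^M$ denote the functional $\gamma_f$ for $k=0$. Then $g^M(u)=g(u)$ whenever $\|S(u+f)\|_\infty\le M$. Since $0\le\chi_M(t)\le t^2/2$, we also have
$$g(u)\ge g^M(u)\ge\tfrac\alpha2\|u\|^2-C(1+\|u\|),\tag{3.13}$$
with $C$ independent of $M$.

*Step 2: Global minimizers.* By (3.13), both $g$ and $g^M$ exceed $\inf g+1$ outside a ball that does not depend on $M$. By Lemma 2.2 and (2.2), they coincide on this ball for large $M$. Proposition 3.5 gives the last assertion.

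*Step 3: Local minimizers.* Let $u^*$ be a local minimizer, and choose $M>\|S(u^*+f)\|_\infty$. Then $g^M=g$ near $u^*$. We claim that there is a rational $r>0$ with
$$g^M(u)\ge g^M(u^*)\qquad\text{whenever }\|Z(u-u^*)\|\le3r.\tag{3.14}$$
Otherwise there are $u_i$ with $g^M(u_i)<g^M(u^*)$ and $Z(u_i-u^*)\to0$. They are bounded by (3.13), so $u_i\rightharpoonup u^*$ by injectivity of $Z$. The integral in (3.12) is weakly sequentially continuous, which forces $\limsup\|u_i\|\le\|u^*\|$. Thus $u_i\to u^*$ strongly, contradicting local minimality.

Choose $w$ with $\|Z(u^*+f-w)\|<r$, and choose $k$ with $kr\ge g^M(u^*)-\inf g^M$. If $\|Z(u-u^*)\|>3r$, then the last term of (3.12) at $v=u+f$ is at least $kr$. For $u$ near $u^*$ it vanishes. With (3.14), we conclude that $u^*$ is a global minimizer of the corresponding $\gamma_f$, and that $\gamma_f=g$ on some $B_\rho(u^*)$. Proposition 3.5 yields (3.11). □

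For $d=1$, (3.11) is the quadratic growth condition (1.1). In all three dimensions, the proof also shows that for almost every load the local solutions are strict and at most countable in number.

## 4. Error estimates

### 4.1. The discrete system

Let $\{\mathbb T^h\}$, $h\le\frac12$, be a quasi-uniform family of conforming simplicial meshes. Let $V^h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. Let $U^h$ be the space of piecewise constants, and $P^h$ the $L^2$-projection onto it. The nodal interpolant of $\psi$, including its boundary values, is $\psi^h$. Thus $\|\psi-\psi^h\|_\infty\le Ch^2$.

For $0<\varepsilon\le1$ and $\Lambda\in(0,\infty]$, set $\beta(t):=\min\{t^+/\varepsilon,\Lambda\}$. We define $S_{\varepsilon,h}(v):=y^h\in V^h$ by
$$(\nabla y^h,\nabla\phi)-(\beta(\psi^h-y^h),\phi)=(v,\phi)\quad\forall\phi\in V^h.\tag{4.1}$$
By monotonicity, $S_{\varepsilon,h}$ is well defined and continuous. The discrete control problem is
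$$\min_{u\in U^h}g_{\varepsilon,h}(u):=J(S_{\varepsilon,h}(u+f),u).\tag{4.2}$$
We treat two cases, where $c_0>0$ will be chosen small:

**(A)** $\Lambda=\infty$ and $\mu_h\le c_0\varepsilon$.

**(B)** $\Lambda<\infty$ is fixed, and $\varepsilon$ and $h$ are independent.

Case (A) uses the penalty of [5]. Case (B) uses the penalty for which the state estimate quoted in [5] is proved in [6]. In contrast to [5], we do not replace $f$ by $P^hf$, since for a merely bounded load only $\|f-P^hf\|_{-1}=O(h)$ is available. From now on, constants are independent of $\varepsilon$ and $h$. In case (B) they may depend on $\Lambda$ unless stated otherwise.

Let $\chi^h\in V^h$ interpolate $\psi^+$. Then $\chi^h\ge\psi^h$, so $(\beta(\psi^h-y^h),y^h-\chi^h)\le0$. Testing (4.1) with $y^h-\chi^h$ gives
$$\|\nabla S_{\varepsilon,h}(v)\|\le C(1+\|v\|),\qquad C\text{ independent of }\Lambda.\tag{4.3}$$

Let $R_h$ be the Ritz projection onto $V^h$, and put $E_h:=(I-R_h)Z$. The standard estimates [21] read
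$$\|E_hv\|+h\|\nabla E_hv\|+h^{3/2}\|E_hv\|_\infty\le Ch^2\|v\|.\tag{4.4}$$
For open $D\Subset\Omega$ and small $h$ we also have
$$\|E_hv\|_{L^\infty(D)}\le C_D\,\mu_h\|v\|_\infty.\tag{4.5}$$
For $d=1$ this holds because $R_h$ is the nodal interpolation $I^h$. For $d=2,3$ and $D\Subset D'\Subset\Omega$, the interior estimate of Schatz and Wahlbin [22] states that
$$\|E_hv\|_{L^\infty(D)}\le C\big(|\log h|\,\|Zv-I^hZv\|_{L^\infty(D')}+\|E_hv\|\big).$$
Interior $W^{2,p}$-norms of $Zv$ are bounded by $Cp\|v\|_\infty$ for $p\ge2$, see [6, Section 2]. So the interpolation error is at most $Cph^{2-d/p}\|v\|_\infty$, and $p=|\log h|$ gives (4.5).

### 4.2. Estimates for the state

We do not know that discrete optimal controls are uniformly bounded. We therefore prove a state estimate that allows an unbounded part in the right-hand side. The discretization error is treated as a perturbation of the obstacle, an idea used in a different form in [23].

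**Lemma 4.1.** *Let $D\subset\Omega$ be open, and let $0\le b\in L^\infty(\Omega)$ vanish outside $D$. Let $z\in L^2(\Omega)$, $q\in L^\infty(D)$ and $\vartheta\in H_0^1(\Omega)$. If $e\in H_0^1(\Omega)$ solves $-\Delta e+be=z+b(q+\vartheta)$, then*
$$\|e\|\le C_\Omega\big(\|z\|_1+\|q\|_{L^\infty(D)}+\|\nabla\vartheta\|\big),$$
*where $C_\Omega$ depends only on $\Omega$.*

*Proof.* Split $e=e_1+e_2+e_3$ according to the three sources. The maximum principle gives $|e_1|\le Z|z|$ and $|e_2|\le\|q\|_{L^\infty(D)}$. Testing the equation for $e_3$ with $e_3-\vartheta$ gives $\|\nabla e_3\|\le\|\nabla\vartheta\|$. Now use (2.2) and Poincaré's inequality. □

**Proposition 4.2.** *Let $\kappa,R>0$ and $\Lambda\in[\kappa,\infty]$. There are $c_0,h_0,C>0$ such that, in cases (A) and (B) and for $h\le h_0$,*
$$\|S_{\varepsilon,h}(v+z)-S(v)\|\le C_\Omega\|z\|_1+C\big(h\|z\|+\varepsilon+\mu_h\big)$$
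*whenever $\|v+\Delta\psi\|_\infty\le\kappa$ and $\|z\|\le R$.*

*Proof.* Let $y:=S(v)$, with multiplier $\lambda$, and $y^h:=S_{\varepsilon,h}(v+z)$. Define
$$\lambda^h:=\beta(\psi^h-y^h),\qquad\tilde y:=Z(v+z+\lambda^h),\qquad w:=\psi-\tilde y,\qquad\Theta:=\psi^h-\psi+E_h(v+z+\lambda^h).$$
Then $y^h=R_h\tilde y$ and $\lambda^h=\beta(w+\Theta)$.

*Step 1: An inequality in case (A).* We have $-\Delta w+\lambda^h\le\kappa+|z|$, and $w<0$ on $\partial\Omega$. For $k\ge0$, test with $\phi_k:=(w/\varepsilon-k)^+\in H_0^1(\Omega)$. Where $\phi_k>0$, we have $\lambda^h\ge k+\phi_k-|\Theta|/\varepsilon$. This gives the first of the inequalities
$$\|\phi_k\|^2\le\big(\kappa-k+|z|+|\Theta|/\varepsilon,\ \phi_k\big),\qquad\lambda^h\le k+\phi_k+|\Theta|/\varepsilon.\tag{4.6}$$
The second follows directly from $\lambda^h=(w+\Theta)^+/\varepsilon$.

*Step 2: No contact near the boundary.* We claim that $\|\lambda^h\|\le C$. This is clear in case (B). In case (A), (4.6) with $k=0$ and (4.4) give
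$$\|\lambda^h\|\le C+2\|\Theta\|/\varepsilon\le C+Ch^2\varepsilon^{-1}(1+\|\lambda^h\|),$$
and the claim follows for small $c_0$.

Consequently, $y$ and $\tilde y$ are uniformly bounded in $C^{0,1/2}(\bar\Omega)$, and $\|\Theta\|_\infty\le Ch^{1/2}$. Both $y$ and $\tilde y$ vanish on $\partial\Omega$, where $\psi<0$. For small $h$, the functions $\psi-y$, $w$ and $w+\Theta$ are therefore negative outside an open set $D\Subset\Omega$. This set is independent of $\varepsilon,h,v,z$ and is unaffected by further reductions of $c_0$.

*Step 3: The large values of $\lambda^h$.* Put $\bar\kappa:=\kappa+2$ in case (A) and $\bar\kappa:=\Lambda$ in case (B). Set $\lambda':=(\lambda^h-\bar\kappa)^+$, and split $\Theta=q_0+\vartheta$ with
$$q_0:=\psi^h-\psi+E_h\big(v+\min\{\lambda^h,\bar\kappa\}\big),\qquad\vartheta:=E_h(z+\lambda').$$
By (4.4) and (4.5),
$$\|q_0\|_{L^\infty(D)}\le C\mu_h,\qquad\|\vartheta\|+h\|\nabla\vartheta\|\le Ch^2(\|z\|+\|\lambda'\|).\tag{4.7}$$

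We claim that $\|\lambda'\|\le3\|z\|$. In case (B), $\lambda'=0$. In case (A), reduce $c_0$ so that $|q_0|\le\varepsilon$ in $D$ and $\|\vartheta\|/\varepsilon\le\frac14(\|z\|+\|\lambda'\|)$. Take $k=\kappa+1$ in (4.6). Since $\phi_k$ and $\lambda'$ vanish outside $D$, we obtain
$$\|\phi_k\|\le\|z\|+\|\vartheta\|/\varepsilon,\qquad\lambda'\le\phi_k+|\vartheta|/\varepsilon.$$
Hence $\|\lambda'\|\le\|z\|+\frac12(\|z\|+\|\lambda'\|)$, which proves the claim.

*Step 4: Comparison.* Since $0\le\lambda\le\kappa\le\Lambda$, complementarity gives $\lambda=\beta(\psi-y+\varepsilon\lambda)$. With $e:=\tilde y-y$, it follows that
$$\lambda^h-\lambda=b\,(\Theta-\varepsilon\lambda-e).$$
Here $b\in[0,1/\varepsilon]$ is a difference quotient of $\beta$, taken to be zero where the two arguments agree. By Step 2, $b=0$ outside $D$. Thus
$$-\Delta e+be=z+b\,(q_0-\varepsilon\lambda+\vartheta).$$
Lemma 4.1, (4.7) and Step 3 bound $\|e\|$ as asserted. Finally, $\|\tilde y-y^h\|\le Ch^2$ by (4.4) and Step 2. □

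### 4.3. Estimates for the control

We can now prove the main result. Recall $\omega$ and $\mu_h$ from (1.3).

**Theorem 4.3.** *Let (i)–(iii) hold. For almost every $f\in L^\infty(\Omega)$ and every local solution $(y^*,u^*)$ of (2.1), there are $c_0,\Lambda_0>0$ with the following property. In case (A), and in case (B) with $\Lambda\ge\Lambda_0$, problem (4.2) has for all sufficiently small $\varepsilon$ and $h$ a local solution $u^*_{\varepsilon,h}$, with state $y^*_{\varepsilon,h}$, such that*
$$\|u^*_{\varepsilon,h}-u^*\|+\|y^*_{\varepsilon,h}-y^*\|\le C\,\omega(\varepsilon+\mu_h).\tag{4.8}$$
*The constant $C$ is independent of $\varepsilon$ and $h$, and the exceptional set of loads is independent of the meshes. Moreover, the global solution of (2.1) is unique, and for it (4.8) holds for every global solution of (4.2).*

*Proof.* Let $f$ and $\rho$ be as in Theorem 3.6, and put $\eta:=\varepsilon+\mu_h$. We use the localization technique of [24], as in [2,5].

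*Step 1: Choice of constants.* By Lemma 2.1 and (4.3), there is $B$, independent of $\Lambda$, with
$$\|S(u+f)-y_d\|\le B,\qquad\|S_{\varepsilon,h}(u+f)-y_d\|\le B\qquad\forall u\in B_\rho(u^*).$$
Using Lemma 2.3, set
$$M:=\max\{\|u^*\|_\infty,\ BC_\Omega/\alpha\},\qquad\Lambda_0:=M+\|f+\Delta\psi\|_\infty.$$
Take $c_0$ from Proposition 4.2 with $\kappa=\Lambda_0$ and $R=\|u^*\|+\rho$. For small $h$, the compact set $U^h\cap B_\rho(u^*)$ contains $P^hu^*$. Let $\bar u$ be any minimizer of $g_{\varepsilon,h}$ on this set.

*Step 2: Upper bound.* We have $\|P^hu^*\|_\infty\le M$ and $\|P^hu^*\|\le\|u^*\|$. The identity $(u^*-P^hu^*,\phi)=(u^*-P^hu^*,\phi-P^h\phi)$ and Lemma 2.3 give $\|u^*-P^hu^*\|_{-1}\le Ch^2$. By Proposition 4.2 with $z=0$ and Lemma 2.1,
$$g_{\varepsilon,h}(\bar u)\le g_{\varepsilon,h}(P^hu^*)\le g(P^hu^*)+C\eta\le g(u^*)+C\eta.\tag{4.9}$$

*Step 3: Lower bound.* Let $u_M:=\max\{-M,\min\{M,\bar u\}\}$ and $z:=\bar u-u_M$. Then $u_M\in B_\rho(u^*)$, $\|z\|\le R$, and
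$$\|\bar u\|^2=\|u_M\|^2+2M\|z\|_1+\|z\|^2.$$
Proposition 4.2 with $v=u_M+f$, the choice of $M$ and Young's inequality yield
$$\begin{aligned}g_{\varepsilon,h}(\bar u)&\ge g(u_M)+(\alpha M-BC_\Omega)\|z\|_1+\tfrac\alpha2\|z\|^2-C(h\|z\|+\eta)\\&\ge g(u_M)+\tfrac\alpha4\|z\|^2-C\eta.\end{aligned}\tag{4.10}$$

*Step 4: The error bound.* Combining (4.9) and (4.10), we get
$$\big(g(u_M)-g(u^*)\big)+\tfrac\alpha4\|z\|^2\le C\eta.$$
Both terms on the left are nonnegative. Hence $\|z\|\le C\eta^{1/2}$, and (3.11) gives $\|u_M-u^*\|\le C\omega(\eta)$. This proves the control estimate for $u^*_{\varepsilon,h}:=\bar u$. For small $\eta$, this control lies in the interior of $B_\rho(u^*)$, so it is a local solution of (4.2). By Proposition 4.2 and Lemma 2.1,
$$\|y^*_{\varepsilon,h}-y^*\|\le C\big(\|z\|+\eta+\|u_M-u^*\|\big)\le C\omega(\eta).$$

Finally, let $u^*$ be the global solution, which is unique by Theorem 3.6. By (4.3), every global solution $u$ of (4.2) satisfies $\frac\alpha2\|u\|^2\le g_{\varepsilon,h}(0)\le C$, independently of $\Lambda$. Choose $\rho$ so large that $B_\rho(u^*)$ contains all of them. Each can then serve as $\bar u$. □

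Balancing the two parameters gives rates in terms of $h$ alone.

**Corollary 4.4.** *In the setting of Theorem 4.3, let $\varepsilon=C_1\mu_h$ with a fixed $C_1>0$, where $C_1\ge1/c_0$ in case (A). Then, for small $h$,*
$$\|u^*_{\varepsilon,h}-u^*\|\le C\begin{cases}h,&d=1,\\ h\,|\log h|^2(\log|\log h|)^2,&d=2,\\ h^{1/2}|\log h|^{3/2}(\log|\log h|)^2,&d=3.\end{cases}$$

**Remark 4.5.** The proof of (4.8) uses the choice of $f$ only through (3.11). If $f\in L^\infty(\Omega)$ is arbitrary and $u^*$ satisfies (1.1), it applies with $\omega(t)=t^{1/2}$ and gives (1.2) in cases (A) and (B).

**Remark 4.6.** For $d\le2$, the power of $h$ in Corollary 4.4 cannot be increased unless $u^*=0$. Indeed, the seminorms $h^{-1}\|u-P^hu\|$ are bounded by $C\|\nabla u\|$. For smooth $u$, their lower limit is at least $c\|\nabla u\|$, by Taylor expansion and quasi-uniformity. By density, the same lower bound holds for $u^*\in H^1_0(\Omega)$.

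## 5. Conclusion

For almost every bounded load, we derived error estimates for the penalized finite element approximation (4.2) of every local solution of (2.1), without assuming quadratic growth. They hold for the penalty with a large cut-off, and for the penalty without cut-off when $\mu_h/\varepsilon$ is small. The growth needed in the proof follows from the convexity of the solution operator and its Lipschitz continuity in two weak norms. In one and two dimensions the resulting power of $h$ is optimal for piecewise constant controls.

The result does not decide whether a prescribed load is exceptional, and the constants depend on the load and on the local solution. We do not know whether the additional logarithms for $d=2$, or the loss of half the order for $d=3$, are necessary.

## References

[1] Mignot F. Contrôle dans les inéquations variationelles elliptiques. J Funct Anal 1976;22:130–85.

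[2] Meyer C, Thoma O. A priori finite element error analysis for optimal control of the obstacle problem. SIAM J Numer Anal 2013;51:605–28.

[3] Schiela A, Wachsmuth D. Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. ESAIM Math Model Numer Anal 2013;47:771–87.

[4] Antil H, Khandelwal R, Rakhimov U. A discontinuous Galerkin method for optimal control of the obstacle problem. 2023, arXiv:2312.12582.

[5] Weiß O, Weymuth M. On solving elliptic obstacle problems by constant abs-linearization. Results Control Optim 2023;13:100309.

[6] Hafemeyer D, Kahle C, Pfefferer J. Finite element error estimates in $L^2$ for regularized discrete approximations to the obstacle problem. Numer Math 2020;144:133–56.

[7] Nochetto RH. Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries. Numer Math 1988;54:243–55.

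[8] Kunisch K, Wachsmuth D. Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. ESAIM Control Optim Calc Var 2012;18:520–47.

[9] Christof C, Wachsmuth G. On second-order optimality conditions for optimal control problems governed by the obstacle problem. Optimization 2021;70:2247–87.

[10] Ahmad Ali A, Deckelnick K, Hinze M. Global minima for optimal control of the obstacle problem. ESAIM Control Optim Calc Var 2020;26.

[11] Christof C, Hafemeyer D. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. Math Control Relat Fields 2022;12:421–31.

[12] Hunt BR, Sauer T, Yorke JA. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull Amer Math Soc 1992;27:217–38.

[13] Drusvyatskiy D, Lewis AS. Generic nondegeneracy in convex optimization. Proc Amer Math Soc 2011;139:2519–27.

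[14] Khanin K, Zhang K. Hyperbolicity of minimizers and regularity of viscosity solutions for random Hamilton–Jacobi equations. 2012, arXiv:1201.3381.

[15] Crandall MG, Ishii H, Lions P-L. User's guide to viscosity solutions of second order partial differential equations. Bull Amer Math Soc 1992;27:1–67.

[16] Kinderlehrer D, Stampacchia G. An introduction to variational inequalities and their applications. Philadelphia: SIAM; 2000.

[17] Rodrigues J-F. Obstacle problems in mathematical physics. Amsterdam: North-Holland; 1987.

[18] Daubechies I. Ten lectures on wavelets. Philadelphia: SIAM; 1992.

[19] Cohen A. Numerical analysis of wavelet methods. Amsterdam: North-Holland; 2003.

[20] Lassas M, Saksman E, Siltanen S. Discretization-invariant Bayesian inversion and Besov space priors. Inverse Probl Imaging 2009;3:87–122.

[21] Brenner SC, Scott LR. The mathematical theory of finite element methods. 3rd ed. New York: Springer; 2008.

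[22] Schatz AH, Wahlbin LB. Interior maximum norm estimates for finite element methods. Math Comp 1977;31:414–42.

[23] Christof C. $L^\infty$-error estimates for the obstacle problem revisited. Calcolo 2017;54:1243–64.

[24] Casas E, Tröltzsch F. Error estimates for the finite-element approximation of a semilinear elliptic control problem. Control Cybern 2002;31:695–712.
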